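# Certified Gradient Networks: Local Monotonicity Suffices in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone gradient networks represent gradients of convex functions by forcing their Jacobians to be positive semidefinite (PSD) everywhere. We prove that, for Gaussian inputs, a Jacobian that is nearly PSD *on average* is enough. If $f$ is $L$-Lipschitz and the normalized root mean square distance from its Jacobian to the PSD cone is $\Delta$, then $f$ is within root mean square error $9L^{6/7}\Delta^{1/7}$ per coordinate of the gradient of a convex function. The bound does not depend on the dimension, and it extends to strongly log-concave inputs. Consequently, a network of any architecture with a known Lipschitz bound can be certified as an approximate monotone gradient using a dimension-independent number of Jacobian–vector products. We also obtain tests that use polynomially many function evaluations and no smoothness. In particular, convexity of a set in $\mathbb R^d$ can be tested under the Gaussian measure with polynomially many membership queries. The best earlier bound known to us was $2^{\tilde O(\sqrt d)}$.

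## 1 Introduction

Many learning problems ask for the gradient of a convex function. The central example is optimal transport with quadratic cost, whose solutions are exactly these maps [3]. Chaudhari, Pranav and Moura [1] introduced monotone gradient networks (mGradNets), which have this form for every value of their parameters, and later applied them to optimal transport [2]. They proved that mGradNets are universal approximators, but their construction uses a number of neurons exponential in the dimension. An unconstrained network may fit the same map with far fewer neurons, but it comes with no guarantee.

This raises the question of whether the guarantee can be obtained without restricting the architecture. A natural approach is to check that the Jacobian is PSD at sampled inputs. In high dimensions, it is unclear whether this proves anything. The usual passage from a PSD Jacobian to monotonicity integrates along segments. The midpoint of two Gaussian samples has norm about $\sqrt{d/2}$, so it lies in a region that sampling essentially never visits. Moreover, deciding convexity exactly is NP-hard, even for quartic polynomials [7].

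We show that the sampled check is nevertheless sound in mean square.

**Contributions**: Our main result is a dimension-free inequality that bounds the distance from a vector field to the gradients of convex functions by the average distance from its Jacobian to the PSD cone (Thms. 1 and 2). It has three consequences.

1. A field with a nearly PSD Jacobian is a nearly optimal transport map (Cor. 1.1).
2. Lipschitz networks of any architecture can be certified with a dimension-independent number of Jacobian–vector products (Thm. 3). For Gaussian inputs, every sufficiently accurate Lipschitz network becomes certifiable after a dimension-independent increase in size (Thm. 4).
3. Monotone gradients, convex functions and convex sets are all testable under the Gaussian measure with polynomially many queries (Thm. 5 and Cor. 5.1).

**Paper Organization**: Sec. 2 reviews earlier work. Sec. 3 defines the monotonicity defect and states the known results we use. Sec. 4 proves the main inequality. Sec. 5 applies it to networks, and Sec. 6 to black-box functions and sets.

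**Notation**: $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$. $J_f$ is the Jacobian of $f$. For any array-valued function $v$, $\nabla v$ is the array of all its first partial derivatives. $A\succeq0$ means that $A$ is symmetric PSD. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$, and $Z,Z'$ denote independent standard Gaussian vectors. We write $H$ for differential entropy, $I(\cdot\,;\cdot)$ for mutual information, $f_\#\mu$ for a pushforward and $W_2$ for the Wasserstein distance. A probability density $e^{-V}$ is $\alpha$-strongly log-concave if $V-\alpha|x|^2/2$ is convex, with the value $+\infty$ allowed.

## 2 Related Work

Input convex neural networks [4] and mGradNets [1] obtain convexity from sign conditions and special activations. Input convex networks do not contain all convex ReLU networks of a given shape [5], and they require exponential size for some polynomial-time computable convex functions [6].

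Other methods penalize violations at sampled inputs. Pesquet et al. [8] use a spectral penalty on the Jacobian to learn monotone operators, and Chao et al. [9] penalize its asymmetry. Uscidda and Cuturi [10] penalize the Monge gap, which is the excess transport cost of a map. Jacobian penalties are therefore not new. Our contribution is to prove that a small penalty has a global consequence.

The main inequality resembles the geometric rigidity theorem [12], with the PSD cone in place of the rotation group. The closest result we know is the directed Poincaré inequality of Ferreira Pinto [11], whose proof also uses optimal transport. It concerns scalar functions that increase in each coordinate and does not address convexity.

Testing convexity of high-dimensional sets was first studied by Rademacher and Vempala [13]. The $L^p$ tests for convex functions in [14] have exponential cost in $d$. For sets under the Gaussian measure, the best bound known to us is $2^{\tilde O(\sqrt d)}$ at constant accuracy, and this is essentially optimal when only random samples are available [15]. Chen et al. [16] proved polynomial query lower bounds for one-sided and for nonadaptive tests, and a $2^{\Omega(d^{1/4})}$ bound for nonadaptive tests with constant tolerance. Our test for sets is adaptive and has two-sided error.

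Our proof starts from Brenier's polar factorization [3]. Lemma 3 adapts the above-tangent argument of Cordero-Erausquin [18]. Kolesnikov [19] used the same trace–determinant inequality for a composition of two gradients of convex functions. Here one of the two maps is arbitrary and need not be injective. We handle it by adding noise, which makes Caffarelli's theorem [20] applicable, and then bounding the entropy that the noise creates.

## 3 The Monotonicity Defect

We compare one global and one local measure of how far a field is from being the gradient of a convex function. We call such gradients *monotone gradients*.

**Definition 1** (Distance to Monotone Gradients). For $f:\mathbb R^d\to\mathbb R^d$ and $X\sim\mu$,
$$D_\mu(f)=d^{-1/2}\inf_{\varphi\text{ convex}}\|f(X)-\nabla\varphi(X)\|.$$

**Definition 2** (Monotonicity Defect). Let $\Pi$ be the Frobenius projection of $\mathbb R^{d\times d}$ onto the PSD cone. Then
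$$\Delta_\mu(f)=d^{-1/2}\|J_f(X)-\Pi(J_f(X))\|.$$

If $J^s$ and $J^a$ are the symmetric and antisymmetric parts of $J$, then
$$|J-\Pi(J)|^2=|J^a|^2+\sum_i\min\{\lambda_i(J^s),0\}^2.\tag{1}$$
The map $\Pi$ is 1-Lipschitz. The function $J\mapsto|J-\Pi(J)|$ is convex, 1-Lipschitz and positively homogeneous.

**Remark 1.** Checking optimality on a batch of samples is much weaker than checking Jacobians. Let $f(x)=Mx$, where $M$ is diagonal with a tenth of its entries equal to $-1$ and the rest equal to $1$. Then $D_\gamma(f)=\Delta_\gamma(f)=10^{-1/2}$. However, for a small constant $c>0$, a batch of $e^{cd}$ Gaussian samples satisfies $X_i^\top MX_i\ge0.7d$ and $|X_i^\top MX_j|\le0.1d$ for all $i\ne j$, with high probability. The empirical Monge gap is then zero.

We use the following known results.

**Lemma 1** (Brenier Maps and Caffarelli's Bound: [3, 17, 20, 21]). *Let $e^{-W}$ and $e^{-V}$ be smooth positive probability densities on $\mathbb R^d$ with finite second moments. There are finite convex functions $\psi,\varphi$ such that $\nabla\psi$ pushes $e^{-W}$ to $e^{-V}$ and, almost everywhere,*
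$$\nabla\varphi(\nabla\psi(y))=y,\qquad\log\det\nabla^2\psi(y)=V(\nabla\psi(y))-W(y).$$
*If $\nabla^2W\preceq bI$ and $\nabla^2V\succeq aI$ with $a>0$, then $\nabla\psi$ is $\sqrt{b/a}$-Lipschitz.*

The last statement does not require $W$ to be convex.

**Lemma 2** (Strongly Log-Concave Measures: [22]). *If $\mu$ is $\alpha$-strongly log-concave, then $\|v-\mathbb Ev\|^2\le\alpha^{-1}\|\nabla v\|^2$ under $\mu$. Moreover, $\mu*N(0,tI)$ is $(\alpha^{-1}+t)^{-1}$-strongly log-concave.*

We also need two elementary facts about smoothing. First, for any random vector $R$, the density $e^{-W}$ of $R+\sigma Z$ is smooth and positive, and
$$\nabla^2W(y)=\sigma^{-2}I-\sigma^{-4}\operatorname{Cov}(R\mid R+\sigma Z=y)\preceq\sigma^{-2}I.\tag{2}$$

Second, for $0<\tau\le1$ let $\mathcal S_\tau v(x)=\mathbb E\,v(\sqrt{1-\tau^2}\,x+\tau Z)$. This operator is a contraction on $L^1(\gamma)$ and $L^2(\gamma)$, and it preserves convex functions and monotone gradients. It satisfies
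$$|\nabla\mathcal S_\tau v|^2\le\tau^{-2}\mathcal S_\tau|v|^2,\qquad\nabla\mathcal S_\tau v=\sqrt{1-\tau^2}\,\mathcal S_\tau\nabla v,\qquad\|v-\mathcal S_\tau v\|\le\tau\|\nabla v\|.\tag{3}$$
The first bound follows by differentiating the Gaussian kernel and applying Bessel's inequality to $Z_1,\dots,Z_d$. It also holds for ordinary convolution with $N(0,\tau^2I)$. The last bound follows from the Hermite expansion, since $(1-(1-\tau^2)^{k/2})^2\le k\tau^2$.

## 4 Local-to-Global Results

Given a field $f$, we transport the law of $f(X)$ optimally back to the law of $X$. This produces a second input $X'$ at which a monotone gradient takes the value $f(X)$. We show that a small defect forces $X'$ to be close to $X$. Sec. 4.1 carries this out for smooth fields, and Secs. 4.2 and 4.3 remove the smoothness assumption.

### 4.1 Smooth Fields

Fix $0<\varepsilon\le1$. Let $X$ have a smooth density $\mu=e^{-V}$, and let $g$ be a smooth field with $g,J_g\in L^2(\mu)$. Throughout this subsection, assume
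$$\tfrac12I\preceq\nabla^2V\preceq\varepsilon^{-2}I,\qquad\Delta_\mu(g)\le\varepsilon^7,\qquad\|\nabla J_g(X)\|\le\sqrt d/\varepsilon.\tag{4}$$
With $Z$ independent of $X$, define
$$U(x)=g(x)+\varepsilon(x-\mathbb EX),\qquad Y=U(X)+\varepsilon^5Z,$$
$$A=J_U(X),\qquad P=\Pi(J_g(X))+\varepsilon I.$$
Lemma 2 gives $\|X-\mathbb EX\|\le\sqrt{2d}$. Hence
$$P\succeq\varepsilon I,\qquad\|A-P\|\le\varepsilon^7\sqrt d,\qquad\|Y-g(X)\|\le3\varepsilon\sqrt d.\tag{5}$$

Let $e^{-W}$ be the density of $Y$. Take $\psi,\varphi$ from Lemma 1 and set $X'=\nabla\psi(Y)$. Then $X'\sim\mu$ and $Y=\nabla\varphi(X')$. The entropies below are finite because the densities are bounded and have finite second moments.

**Lemma 3** (Displacement Is Controlled by Entropy).
$$\tfrac14\|X'-X\|^2\le H(Y)-H(X)-\mathbb E\log\det P+\sqrt2\,\varepsilon^2d.$$

*Proof.* Let $B=\nabla^2\psi(Y)$. By (2) and Lemma 1,
$$0\preceq B\preceq\sqrt2\,\varepsilon^{-5}I,\qquad\mathbb E\log\det B=H(X)-H(Y).\tag{6}$$
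Since $X'$ and $X$ have the same law, strong convexity of $V$ gives
$$0=\mathbb E[V(X')-V(X)]\ge\mathbb E[\nabla V(X)^\top(X'-X)]+\tfrac14\|X'-X\|^2.$$

For fixed $z$, the field $w_z(x)=\nabla\psi(U(x)+\varepsilon^5z)-x$ is locally Lipschitz, and both it and its Jacobian lie in $L^2(\mu)$. By Fubini's theorem, $\nabla\psi$ is differentiable at $U(x)+\varepsilon^5z$ for almost every $(x,z)$, so the chain rule applies. Integration by parts in $x$ yields
$$\mathbb E[\nabla V(X)^\top(X'-X)]=\mathbb E\operatorname{div}w_Z(X)=\mathbb E\operatorname{tr}(BA)-d.$$
Therefore
$$\tfrac14\|X'-X\|^2\le\mathbb E[d-\operatorname{tr}(BP)]+\mathbb E\operatorname{tr}(B(P-A)).$$

The eigenvalues of $BP$ are those of $P^{1/2}BP^{1/2}$, so they are almost surely positive. Since $1-t\le-\log t$, the first term is at most $-\mathbb E\log\det B-\mathbb E\log\det P$. By (5) and (6), the second term is at most $\sqrt{2d}\,\varepsilon^{-5}\cdot\varepsilon^7\sqrt d$. Substituting the identity in (6) completes the proof. ∎

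If there were no noise and $A=P$, the change of variables formula would give $H(Y)\le H(X)+\mathbb E\log\det P$, because a failure of injectivity only lowers $H(Y)$. The next lemma shows that this inequality survives both the noise and the defect.

**Lemma 4** (Entropy of a Noisy Image).
$$H(Y)-H(X)-\mathbb E\log\det P\le\tfrac92\varepsilon^2d.$$

*Proof.* Let $s=\varepsilon^3$ and $\tilde X=X+sZ'$, with $Z'$ independent of $(X,Z)$. Given $\tilde X$, the law of $X$ is $s^{-2}$-strongly log-concave. Put $Q=\mathbb E[P\mid\tilde X]\succeq\varepsilon I$. Apply Lemma 2 conditionally on $\tilde X$. Since $\Pi$ is 1-Lipschitz, (4) gives
$$\|P-Q\|\le s\|\nabla J_g(X)\|\le\varepsilon^2\sqrt d.\tag{7}$$

The data processing inequality gives $H(Y)\le H(Y\mid\tilde X)+I(X;\tilde X)$. We bound both terms using the fact that entropy is at most cross-entropy.

First, $H(\tilde X)\le\mathbb EV(\tilde X)\le H(X)+\tfrac12\varepsilon^{-2}s^2d$. Thus
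$$I(X;\tilde X)=H(\tilde X)-H(sZ')\le H(X)+\tfrac12\varepsilon^4d-\tfrac d2\log(2\pi s^2)-\tfrac d2.\tag{8}$$

Second, compare the conditional law of $Y$ with $N(\mathbb E[Y\mid\tilde X],s^2Q^2)$. This gives
$$H(Y\mid\tilde X)\le\tfrac d2\log(2\pi s^2)+\mathbb E\log\det Q+\frac{\|Q^{-1}(Y-\mathbb E[Y\mid\tilde X])\|^2}{2s^2}.\tag{9}$$
Apply Lemma 2 conditionally to the map $x\mapsto Q^{-1}U(x)$. Since $Z$ is independent of $(X,\tilde X)$, the numerator in (9) is at most
$$s^2\|Q^{-1}A\|^2+\varepsilon^{10}\|Q^{-1}\|^2\le s^2\big(\|Q^{-1}A\|^2+\varepsilon^2d\big).$$
Adding (8) and (9), we obtain
$$H(Y)-H(X)\le\mathbb E\log\det Q+\tfrac12\big(\|Q^{-1}A\|^2-d\big)+\varepsilon^2d.\tag{10}$$

By the definition of $Q$, we have $\mathbb E\operatorname{tr}(Q^{-1}(P-Q))=0$. Using this with (5) and (7),
$$\|Q^{-1}A\|^2-d=2\,\mathbb E\operatorname{tr}(Q^{-1}(A-P))+\|Q^{-1}(A-Q)\|^2\le2\varepsilon^6d+4\varepsilon^2d\le6\varepsilon^2d.$$

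Finally, on the convex set $\{M\succeq\varepsilon I\}$, the second derivative of $\log\det$ in a symmetric direction $E$ is at least $-|E|^2/\varepsilon^2$. Expanding at $Q$ and again dropping the mean-zero linear term gives
$$\mathbb E\log\det Q-\mathbb E\log\det P\le\frac{\|P-Q\|^2}{2\varepsilon^2}\le\tfrac12\varepsilon^2d.$$
Substituting the last two bounds into (10) proves the lemma. ∎

**Proposition 1.** *Under (4), there are a convex function $\varphi$ and a coupling $(X,X')$ of $\mu$ with itself such that*
$$\|X-X'\|\le5\varepsilon\sqrt d,\qquad\|g(X)-\nabla\varphi(X')\|\le3\varepsilon\sqrt d.$$

*Proof.* Lemmas 3 and 4 give $\|X-X'\|^2\le(18+4\sqrt2)\varepsilon^2d\le25\varepsilon^2d$. The second bound is part of (5). ∎

### 4.2 Gaussian Inputs

We now obtain the main result by smoothing an arbitrary field.

**Theorem 1** (Local-to-Global Monotonicity). *Let $f:\mathbb R^d\to\mathbb R^d$ be locally Lipschitz. Let $L>0$ and $0<\varepsilon\le1$, and suppose that $\|J_f\|\le L\sqrt d$ under $\gamma$ and $\Delta_\gamma(f)\le\varepsilon^7L$. Then there are a convex function $\varphi$ and a coupling $(X,X')$ of $\gamma$ with itself such that*
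$$\|X-X'\|\le5\varepsilon\sqrt d,\qquad\|f(X)-\nabla\varphi(X')\|\le4\varepsilon L\sqrt d.\tag{11}$$
*In particular, every $L$-Lipschitz field satisfies*
$$D_\gamma(f)\le9\,L^{6/7}\Delta_\gamma(f)^{1/7}.\tag{12}$$

*Proof.* By scaling $f$, assume $L=1$. Let $g=\mathcal S_\varepsilon f$. By (3), $J_g=\sqrt{1-\varepsilon^2}\,\mathcal S_\varepsilon J_f$, so Jensen's inequality gives $\Delta_\gamma(g)\le\varepsilon^7$. Also by (3),
$$\|\nabla J_g\|\le\sqrt d/\varepsilon,\qquad\|f-g\|\le\varepsilon\sqrt d.$$
Prop. 1 now gives (11).

If $f$ is 1-Lipschitz, then
$$\|f(X')-\nabla\varphi(X')\|\le\|X'-X\|+\|f(X)-\nabla\varphi(X')\|\le9\varepsilon\sqrt d.$$
Since $X'\sim\gamma$ and $\Delta_\gamma(f)\le1$, choosing $\varepsilon=\Delta_\gamma(f)^{1/7}$ proves (12). If the defect is zero, let $\varepsilon\to0$. ∎

The bounds in (11) involve only the average size of the Jacobian, so the following consequence needs no Lipschitz constant.

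**Corollary 1.1** (Near-Optimal Transport). *Under the hypotheses of Thm. 1,*
$$\|X-f(X)\|\le W_2(\gamma,f_\#\gamma)+(5+8L)\,\varepsilon\sqrt d.$$

*Proof.* Monotone gradients are optimal transport maps [3]. By (11),
$$\|X'-\nabla\varphi(X')\|=W_2(\gamma,\nabla\varphi_\#\gamma)\le W_2(\gamma,f_\#\gamma)+4\varepsilon L\sqrt d.$$
A second application of (11) and the triangle inequality gives the result. ∎

**Remark 2.** The exponent $1/7$ in (12) cannot be raised above $4/5$, so no linear inequality holds. Fix a smooth function $b$ supported in $[-1,1]$, with $b(0)>0$ and $|b|,|b'|,|b''|\le\frac12$. For small $r>0$, let
$$F(x_1,x_2)=\tfrac12x_1^2+r^2b(x_1/r)\cos x_2.$$
Then $\nabla F$ is 2-Lipschitz and $\nabla^2F\succeq-r^2I$. The Hessian is PSD outside the strip $|x_1|\le r$, so $\Delta_\gamma(\nabla F)=O(r^{5/2})$. For every convex $\varphi$, the restriction of $\varphi-F$ to $\{0\}\times[-1,1]$ is $\Omega(r^2)$-strongly convex. Its $L^2$ distance from the constants is therefore $\Omega(r^2)$. The trace and Poincaré inequalities on $[-1,1]^2$ give $D_\gamma(\nabla F)=\Omega(r^2)$.

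### 4.3 Log-Concave Inputs

The same conclusion holds for every strongly log-concave density, including those with bounded support, when the defect is measured at slightly noisy inputs.

**Theorem 2** (Local-to-Global Monotonicity for Log-Concave Inputs). *Let $\mu$ be $\alpha$-strongly log-concave, let $f$ be $L$-Lipschitz on $\mathbb R^d$, and let $0<\varepsilon\le1$. Put $\tilde\mu=\mu*N(0,2\varepsilon^2\alpha^{-1}I)$. If $\Delta_{\tilde\mu}(f)\le\varepsilon^7L$, then*
$$D_\mu(f)\le10\,\varepsilon L/\sqrt\alpha.$$

*Proof.* Rescale so that $\alpha=L=1$. Let $N=N(0,\varepsilon^2I)$, $\mu'=\mu*N$ and $g=f*N$. By Lemma 2 and (2), the measure $\mu'$ satisfies the first condition in (4). Jensen's inequality gives $\Delta_{\mu'}(g)\le\Delta_{\tilde\mu}(f)$. The first bound in (3) gives $|\nabla J_g|\le\sqrt d/\varepsilon$.

Prop. 1 therefore applies. Since $g$ is 1-Lipschitz, it yields a convex $\varphi$ with $\|g-\nabla\varphi\|\le8\varepsilon\sqrt d$ under $\mu'$.

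For $\mu$-almost every $x$, we have $\mathbb E|\nabla\varphi(x+\varepsilon Z)|^2<\infty$. By the Cauchy–Schwarz inequality, $\varphi*N$ is then a finite convex function with gradient $(\nabla\varphi)*N$. Jensen's inequality gives $\|g*N-\nabla(\varphi*N)\|\le8\varepsilon\sqrt d$ under $\mu$. Finally, $|f-g*N|\le\varepsilon\sqrt{2d}$ pointwise. ∎

**Remark 3.** The uniform density on a convex body of diameter $R$ is within a factor $e^{1/2}$ of an $R^{-2}$-strongly log-concave density. Thm. 2 thus covers the cube $[0,1]^d$ considered in [1], at the cost of a factor $O(\sqrt d)$. Some geometric assumption on the inputs is necessary. On two separated intervals, a function can be locally constant and still decrease from one interval to the other.

## 5 Certified Gradient Networks

The defect is an expectation of a local quantity, so it can be estimated by automatic differentiation. In this section, $L$ is any known upper bound on the Lipschitz constant, such as a product of layer norms.

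### 5.1 A Dimension-Independent Certificate

**Theorem 3** (Certification). *Let $f$ be $L$-Lipschitz and let $0<\varepsilon,p\le\frac12$. There is a test that uses $\mathrm{poly}(1/\varepsilon)\log(1/p)$ Gaussian inputs and products of vectors with $J_f$ or $J_f^\top$. With probability at least $1-p$:*

*a) it accepts if $\Delta_\gamma(f)\le\varepsilon^7L/2$, and in particular if $f$ is a monotone gradient;*

*b) it rejects if $D_\gamma(f)>9\varepsilon L$.*

*Proof.* Assume $L=1$. By Jackson's theorem, there is a polynomial $q$ of degree $\mathrm{poly}(1/\varepsilon)$ that approximates $\min\{t,0\}^2$ within $\varepsilon^{14}/8$ on $[-1,1]$. Draw $X\sim\gamma$ and an independent uniform $v\in\{\pm1\}^d$, as in [23]. With $J=J_f(X)$, compute
$$\xi=\frac{|J^av|^2+v^\top q(J^s)v}{d}.$$
This takes $O(\deg q)$ products, and $|\xi|\le3$. By (1), $|\mathbb E\xi-\Delta_\gamma(f)^2|\le\varepsilon^{14}/8$.

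By Hoeffding's inequality, an average of $O(\varepsilon^{-28}\log(1/p))$ independent copies estimates $\Delta_\gamma(f)^2$ within $\varepsilon^{14}/4$, with probability at least $1-p$. Accept when this average is at most $\varepsilon^{14}/2$. This proves a). Acceptance implies $\Delta_\gamma(f)\le\varepsilon^7$, so b) follows from (12). ∎

By Thm. 2, the same test works for an $\alpha$-strongly log-concave $\mu$. It draws its inputs from $\tilde\mu$ and rejects when $D_\mu(f)>10\varepsilon L/\sqrt\alpha$.

### 5.2 Expressivity

A network can fit a monotone gradient well while having a poor Jacobian. Averaging shifted copies of the network repairs this.

**Theorem 4** (Certified Networks Match Unconstrained Networks). *Let $0<\varepsilon\le\frac12$, and let $f$ be $L$-Lipschitz with $D_\gamma(f)\le\varepsilon^8L/4$. For $m=\lceil48\varepsilon^{-14}\rceil$, there are $z_1,\dots,z_m\in\mathbb R^d$ such that*
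$$\bar f(x)=\frac1m\sum_{i=1}^mf\big(\sqrt{1-\varepsilon^2}\,x+\varepsilon z_i\big)$$
*is $L$-Lipschitz and satisfies*
$$\Delta_\gamma(\bar f)\le\varepsilon^7L/2,\qquad\|\bar f-f\|\le3\varepsilon L\sqrt d.$$

*Proof.* Assume $L=1$ and let $g=\mathcal S_\varepsilon f$. For convex $\varphi$, the Jacobian of $\mathcal S_\varepsilon\nabla\varphi$ is PSD. Applying the first bound in (3) to $f-\nabla\varphi$ gives $\Delta_\gamma(g)\le D_\gamma(f)/\varepsilon\le\varepsilon^7/4$.

Draw the $z_i$ independently from $\gamma$. Then $\bar f$ is 1-Lipschitz, and
$$\mathbb E_z\|J_{\bar f}-J_g\|^2\le d/m,\qquad\mathbb E_z\|\bar f-f\|^2\le2\varepsilon^2d.$$
By Markov's inequality, some choice of the $z_i$ meets both bounds within a factor of 3. For this choice, $\Delta_\gamma(\bar f)\le\varepsilon^7/4+\sqrt{3/m}\le\varepsilon^7/2$ and $\|\bar f-f\|\le\sqrt6\,\varepsilon\sqrt d$. ∎

Hence, requiring a certificate costs a polynomial loss in accuracy and a dimension-independent factor in size. It places no restriction on the signs of the weights or on the activations.

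## 6 Certification from Function Values

We now remove the Lipschitz bound and the access to derivatives. Running times count real arithmetic operations and Gaussian samples.

### 6.1 Vector Fields and Potentials

Let $u$ be a measurable function on $\mathbb R^d$ with $|u|\le1$. If $u$ is a vector field, let $\mathcal C$ be the set of monotone gradients. If $u$ is scalar-valued, let $\mathcal C$ be the set of convex functions. Write $\operatorname{dist}(u,\mathcal C)$ for the distance in $L^2(\gamma)$. We first show that members of $\mathcal C$ are stable under smoothing.

**Lemma 5** (Smoothing Convex Objects). *If $u_0\in\mathcal C\cap L^2(\gamma)$, then $\mathbb E|u_0-\mathcal S_\tau u_0|\le7\tau\sqrt d\,\|u_0\|$.*

*Proof.* Replacing $u_0$ by $\mathcal S_ru_0$ and letting $r\to0$, we may assume that $u_0$ is smooth. We use the rotation argument of Maurey and Pisier [24]. Along the path $X\cos\theta+Z\sin\theta$, position and velocity are independent standard Gaussians. Hence, for smooth $v$,
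$$\mathbb E|v-\mathcal S_\tau v|\le\arcsin(\tau)\,\mathbb E|\nabla v|\le\tfrac\pi2\tau\,\mathbb E|\nabla v|.\tag{13}$$
For convex $\varphi$, integration by parts gives
$$\mathbb E|\nabla^2\varphi|\le\mathbb E\operatorname{tr}\nabla^2\varphi=\mathbb E[X^\top\nabla\varphi]=\mathbb E[(|X|^2-d)\varphi].$$
If $u_0=\nabla\varphi$, this yields $\mathbb E|\nabla u_0|\le\sqrt d\,\|u_0\|$. If $u_0=\varphi$, apply (13) with $v=\nabla\varphi$ and $\tau=1$ to get
$$\mathbb E|\nabla u_0|\le|\mathbb E[X\varphi]|+\tfrac\pi2\sqrt{2d}\,\|\varphi\|\le4\sqrt d\,\|u_0\|.$$
In both cases, (13) with $v=u_0$ proves the claim. ∎

**Theorem 5** (Testing Monotone Gradients and Convex Functions). *There are an absolute constant $C$ and a test with the following property. Given $0<\eta\le1$, it uses $\mathrm{poly}(d/\eta)$ time and evaluations of $u$. With probability at least $0.9$, it accepts if $\operatorname{dist}(u,\mathcal C)<(\eta/2d)^C$ and rejects if $\operatorname{dist}(u,\mathcal C)>\eta$.*

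*Proof.* Put $\tau=\eta^2/(1000\sqrt d)$ and $L=2/\tau^2$. Define $\zeta$ by $9\sqrt d\,L^{6/7}\zeta^{1/7}=\eta/2$. Let $g=\mathcal S_\tau u$ for a vector field and $g=\nabla\mathcal S_\tau u$ for a scalar function. With $x'=\sqrt{1-\tau^2}\,x+\tau Z$, the Jacobian $J_g(x)$ is respectively
$$\frac{\sqrt{1-\tau^2}}{\tau}\,\mathbb E[u(x')Z^\top]\qquad\text{or}\qquad\frac{1-\tau^2}{\tau^2}\,\mathbb E[u(x')(ZZ^\top-I)].\tag{14}$$
Bessel's inequality gives $|J_g|^2\le L^2\mathcal S_\tau|u|^2$ for every $u\in L^2(\gamma)$. Since our $u$ is bounded by 1, the field $g$ is $L$-Lipschitz.

*The test.* Estimate $\Delta_\gamma(g)$ within $\zeta/4$ and $\|u-\mathcal S_\tau u\|$ within $\eta/8$. Accept if the estimates are at most $\zeta/2$ and $3\eta/8$, respectively.

To compute the estimates, sample Gaussian inputs $x$, and at each one replace $\mathcal S_\tau u(x)$ and (14) by sample averages. The summands have second moments $\mathrm{poly}(d/\eta)$, the exact values are bounded, and distance to the PSD cone is 1-Lipschitz. Thus $\mathrm{poly}(d/\eta)$ evaluations make both estimates accurate with probability $0.9$. Assume that they are.

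*Soundness.* If the test accepts, then $\Delta_\gamma(g)\le\zeta$. By (12), $g$ is within $\eta/2$ of the monotone gradients in $L^2(\gamma)$. In the scalar case, Lemma 2 then shows that $\mathcal S_\tau u$ is within $\eta/2$ of the convex functions. Since $\|u-\mathcal S_\tau u\|\le\eta/2$, both cases give $\operatorname{dist}(u,\mathcal C)\le\eta$.

*Completeness.* Let $\omega=\min\{\zeta/(4L),\eta^2/128\}$, which is at least $(\eta/2d)^C$ for a suitable $C$. Suppose that $\|u-u_0\|\le\omega$ with $u_0\in\mathcal C$. The expression (14) is linear in $u$ and is PSD for $u_0$, so $\Delta_\gamma(g)\le L\omega\le\zeta/4$. Since $|u-\mathcal S_\tau u|\le2$ and $\|u_0\|\le2$, Lemma 5 gives
$$\|u-\mathcal S_\tau u\|^2\le2\,\mathbb E|u-\mathcal S_\tau u|\le4\omega+28\tau\sqrt d\le\eta^2/16.$$
The test therefore accepts. ∎

### 6.2 Convex Sets

A convex set is a sublevel set of its gauge function, and the gauge can be evaluated by bisection. This reduces sets to the scalar case of Thm. 5.

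**Corollary 5.1** (Testing Convex Sets). *Given $0<\eta\le1$ and membership queries to a measurable $K\subseteq\mathbb R^d$, there is a test using $\mathrm{poly}(d/\eta)$ time and queries with the following property. With probability at least $2/3$, it accepts if $K$ is convex, and it rejects if $\gamma(K\triangle K')>\eta$ for every convex $K'$.*

*Proof.* Let $\rho=c_0\eta^2/d$ and $M=C_0d/\eta^2$. Here $c_0$ is a sufficiently small absolute constant, and $C_0$ is then chosen sufficiently large. Put $\eta'=\rho\sqrt\eta/(2M)$ and $\omega=(\eta'/2d)^C$, with $C\ge1$ from Thm. 5. The test has five steps.

1. Estimate $\gamma(K)$ within $\eta/4$. Accept if the estimate is at most $\eta/2$. Otherwise $\gamma(K)\ge\eta/4$.
2. Compute a point $c$ within $\eta/16$ of $c_K=\mathbb E[X\mid X\in K]$.
3. For any $x$, define $F(x)\in[0,M]$ by bisection on $s\in[0,M]$ to precision $\omega/2$. Keep the lower half of the interval when $c+(x-c)/s\in K$ at the midpoint $s$, and keep the upper half otherwise.
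4. Call $x$ *inconsistent* if $x\in K$ and $F(x)>1-\rho$, or if $x\notin K$ and $F(x)<1+\rho$. Estimate the measure of the inconsistent points within $\eta/8$. Reject if the estimate exceeds $\eta/4$.
5. Return the answer of the test in Thm. 5 for $F/M$ with accuracy $\eta'$.

Polynomially many samples make all steps accurate with probability at least $2/3$. Assume that they are. The function $F$ is well defined and measurable whether or not $K$ is convex.

*Soundness.* If Step 1 accepts, then $K$ is within $3\eta/4$ of the empty set. If Step 5 accepts, there is a convex $\varphi$ with $\|F-\varphi\|^2\le\rho^2\eta/2$. Hence $|F-\varphi|<\rho$ outside a set of measure $\eta/2$. The inconsistent points have measure at most $3\eta/8$. At all remaining points, $K$ agrees with the convex set $\{\varphi\le1\}$.

*Completeness.* Let $K$ be convex with $\gamma(K)\ge\eta/4$. The Cauchy–Schwarz inequality gives $|c_K|\le\gamma(K)^{-1/2}$, so $|c|\le3/\eta$.

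For $y\notin K$, choose a unit vector $v$ with $v^\top(y-x)\ge0$ on $K$. Given $X\in K$, the variable $v^\top(y-X)$ is nonnegative and has density at most $1/\gamma(K)$. Its mean is therefore at least $\gamma(K)/2$. This shows that $|y-c_K|\ge\eta/8$, so $K$ contains the open ball of radius $\eta/16$ about $c$.

It follows that the gauge
$$p(x)=\inf\{s>0:c+(x-c)/s\in K\}$$
is convex and satisfies $p(x)\le16|x-c|/\eta$. Moreover, $\{p<1\}\subseteq K\subseteq\{p\le1\}$ and $|F-\min\{p,M\}|\le\omega/2$.

Every inconsistent point has $|p-1|\le2\rho$. The Gaussian measure of $c+s(K-c)$ equals the measure of $K$ under $N(c-c/s,s^{-2}I)$. By Pinsker's inequality, for $s$ near 1 this differs from $\gamma(K)$ by $O(|s-1|(\sqrt d+|c|))$. Taking $s=1\pm3\rho$ shows that the inconsistent points have measure at most $\eta/8$ when $c_0$ is small. Step 4 therefore does not reject.

Finally, when $C_0$ is large, $p(x)>M$ forces $|x|\ge\eta M/32\ge2\sqrt d$. Since $(\eta M)^2\ge C_0M$, Gaussian concentration gives $\|(p-M)_+\|\le e^{-M}$. For large $C_0$ this is at most $\omega/2$, because $\omega$ is at least a fixed power of $1/M$. Thus $\|F/M-p/M\|<\omega$, and Step 5 accepts. ∎

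## 7 Conclusion

For Gaussian and strongly log-concave inputs, a Lipschitz field whose Jacobian is nearly PSD on average is close to the gradient of a convex function, with bounds independent of the dimension. This gives a global guarantee for networks trained with a Jacobian penalty, a certificate for learned transport maps, and polynomial-query tests for convexity.

The guarantee holds in mean square. It does not make a network monotone at every input, so constrained architectures remain relevant when that is required. The exponents we prove are also too weak to give practical sample sizes. The best exponent in (12) lies between $1/7$ and $4/5$, and we leave its value open.

## References

[1] S. Chaudhari, S. Pranav, and J. M. F. Moura, "Gradient networks," *IEEE Trans. Signal Process.*, vol. 73, pp. 324–339, 2025.

[2] S. Chaudhari, S. Pranav, and J. M. F. Moura, "GradNetOT: Learning optimal transport maps with GradNets," arXiv:2507.13191, 2025.

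[3] Y. Brenier, "Polar factorization and monotone rearrangement of vector-valued functions," *Comm. Pure Appl. Math.*, vol. 44, 1991.

[4] B. Amos, L. Xu, and J. Z. Kolter, "Input convex neural networks," in *ICML*, 2017.

[5] A. Gagneux, M. Massias, E. Soubies, and R. Gribonval, "Convexity in ReLU neural networks: Beyond ICNNs?" 2025.

[6] C. Hertrich and G. Loho, "Neural networks and (virtual) extended formulations," arXiv:2411.03006, 2024.

[7] A. A. Ahmadi, A. Olshevsky, P. A. Parrilo, and J. N. Tsitsiklis, "NP-hardness of deciding convexity of quartic polynomials and related problems," *Math. Program.*, vol. 137, 2013.

[8] J.-C. Pesquet, A. Repetti, M. Terris, and Y. Wiaux, "Learning maximally monotone operators for image recovery," *SIAM J. Imaging Sci.*, vol. 14, 2021.

[9] C.-H. Chao, W.-F. Sun, B.-W. Cheng, and C.-Y. Lee, "On investigating the conservative property of score-based generative models," in *ICML*, 2023.

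[10] T. Uscidda and M. Cuturi, "The Monge gap: A regularizer to learn all transport maps," in *ICML*, 2023.

[11] R. Ferreira Pinto Jr., "Directed isoperimetry and monotonicity testing: A dynamical approach," in *FOCS*, 2024.

[12] G. Friesecke, R. D. James, and S. Müller, "A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity," *Comm. Pure Appl. Math.*, vol. 55, 2002.

[13] L. Rademacher and S. Vempala, "Testing geometric convexity," in *FSTTCS*, 2004.

[14] P. Berman, S. Raskhodnikova, and G. Yaroslavtsev, "$L_p$-testing," in *STOC*, 2014.

[15] X. Chen, A. Freilich, R. A. Servedio, and T. Sun, "Sample-based high-dimensional convexity testing," in *APPROX/RANDOM*, 2017.

[16] X. Chen, A. De, S. Nadimpalli, R. A. Servedio, and E. Waingarten, "Lower bounds for convexity testing," in *SODA*, 2025.

[17] R. J. McCann, "A convexity principle for interacting gases," *Adv. Math.*, vol. 128, 1997.

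[18] D. Cordero-Erausquin, "Some applications of mass transport to Gaussian-type inequalities," *Arch. Ration. Mech. Anal.*, vol. 161, 2002.

[19] A. V. Kolesnikov, "On Sobolev regularity of mass transport and transportation inequalities," arXiv:1007.1103, 2010.

[20] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, vol. 214, 2000.

[21] S. Chewi and A.-A. Pooladian, "An entropic generalization of Caffarelli's contraction theorem via covariance inequalities," *C. R. Math.*, vol. 361, 2023.

[22] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[23] M. F. Hutchinson, "A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines," *Comm. Statist. Simulation Comput.*, vol. 19, 1990.

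[24] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math., vol. 1206, 1986.
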